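# Control Cost of Distributed Frequency Control with Limited Communication: A Logarithmic Law for Chains of Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xi, Lin and van Schuppen showed that, with exact communication, the control cost of *Distributed Power-Imbalance Allocation Control* (DPIAC) approaches a centralized cost that is independent of the number $n$ of machines. We study how much communication such a cost requires. We assume identical machines, independent white-noise disturbances, zero nominal injections, and lossless lines with linear or sinusoidal flows. Controllers measure their local frequency and communicate along the lines. Let the prescribed variance of the overall frequency be proportional to $1/k$ and at most half its uncontrolled value, and let $\rho$ be the mean communication rate per node. On a path, once $\rho/k$ exceeds a threshold independent of $n$, the least cost of any causal control law is of order $k(1+ne^{-\Theta(\rho/k)})$. Hence a size-independent cost requires a rate of order $k\log n$, and a quantized law attains it over instantaneous links. For the same purpose, on a uniform linearized path with Gaussian channels and a fixed restoration gain, uncoded DPIAC needs a rate of order at least $n^3$.

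## 1. Introduction

The frequency of a power system stays near its nominal value only while generation follows demand. Primary control synchronizes the machines by local feedback. Secondary control removes the remaining common deviation, and tertiary control schedules the operating point on a slower time scale.

This paper concerns secondary control, which should also divide the effort economically among the machines. Gather-and-broadcast control [1] does so through a coordinator, and distributed averaging control [2] through exchanges between neighbors. Power-imbalance allocation control [3, 4] has a version of each kind, called GBPIAC and DPIAC.

Xi, Lin and van Schuppen [5] computed the $\mathcal H_2$ norms of both versions. The cost of GBPIAC does not grow with the number of machines, because independent disturbances largely cancel before they are compensated. The cost of DPIAC tends to the same value as its consensus gain grows. This limit assumes that real numbers are exchanged exactly, and [5] leaves the effect of communication noise open. Robustness of particular laws to imperfect links has been studied, e.g., in [6]. We seek a bound for all laws.

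Rate–cost bounds for a single feedback channel are given in [7, 8, 9]. Closer to our question is the computation of a sum in a network. Su and El Gamal [10] proved cut-set bounds, and a logarithmic penalty for weighted-sum protocols. Yang, Grover and Kar [11] improved the cut-set bound on trees for small distortion, but their estimate is not informative at the distortion proportional to $n$ that occurs here. Braverman, Garg and Woodruff [12] proved that a streaming algorithm needs $\Omega(\log n)$ bits to compute the majority of $n$ coins, and [13] extended this to several passes.

We take from [12, 13] the idea of adding information over distances. Their theorems do not cover frequency control, for two reasons. No controller has to estimate the total imbalance, since only the sum of the inputs matters. Moreover, the power lines carry information, and controllers may signal through them.

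For the homogeneous model of Section 2, the contributions are:

1. a lower bound on the cost of every causal law on networks of bounded width, which allows nonlinear coding, unlimited interaction and signaling through the grid;
2. a quantized law that matches this bound on paths, up to constant factors in the cost and the rate, above a rate threshold independent of $n$;
3. a comparison over Gaussian channels with an average power constraint: on a uniform linearized path, a bounded cost needs rate $\Omega(n^3)$ under uncoded DPIAC with a fixed restoration gain, while the optimum is $\Theta(\log n)$.

Section 2 defines the model and the control laws, and Section 3 formulates the problem. The bounds are proved in Section 4. Section 5 shows that a square mesh needs only a bounded mean rate, and Section 6 concludes.

## 2. The secondary frequency control laws

Consider a connected lossless network of $n\ge2$ machines,

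$$
\dot\theta_i=\omega_i,\qquad m\,\mathrm d\omega_i=\Big(-d\omega_i-\sum_jf_{ij}+u_i\Big)\mathrm dt+\sigma\,\mathrm dW_i, \tag{1}
$$

with $\theta(0)=\omega(0)=0$. Here $\theta_i$ is the phase angle, $\omega_i$ the frequency deviation and $u_i$ the secondary input. The inertia $m$, damping $d$ and noise level $\sigma$ are positive, and the $W_i$ are independent standard Brownian motions. The flows are $f_{ij}=K_{ij}\varphi(\theta_i-\theta_j)$, where $\varphi(x)=\sin x$ or $\varphi(x)=x$. The weights satisfy $K_{ij}=K_{ji}\ge0$ and $\sum_jK_{ij}\le K$. With linear flows and $\sigma=1$, this is the model analyzed in [5].

**Assumption 2.1.** All control prices equal one. Communication links join the same pairs of nodes as the lines.

**Definition 2.2 (GBPIAC and DPIAC [4, 5]).** With the tuning used in [5], GBPIAC is

$$
\dot\eta_s=d\sum_i\omega_i,\qquad \dot\xi_s=-k_1\Big(m\sum_i\omega_i+\eta_s\Big)-4k_1\xi_s,\qquad u_i=\frac{4k_1\xi_s}{n},
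$$

and DPIAC is

$$
\dot\eta_i=d\omega_i+k_3\sum_jK_{ij}(u_i-u_j),\qquad \dot\xi_i=-k_1(m\omega_i+\eta_i)-4k_1\xi_i,\qquad u_i=4k_1\xi_i. \tag{2}
$$

We call $k_1$ the restoration gain and $k_3$ the consensus gain.

**Definition 2.3 (Distributed law).** A link from $j$ to $i$ may carry both of the following.

- *Digital messages.* These are sent at prescribed times and in a prescribed order, finitely many in each bounded interval, and arrive at once. Each has a countable alphabet with a fixed length function $\ell$, in nats, such that $\sum e^{-\ell}\le1$.
- *An analog signal* $v_{ji}$. It is received as $\mathrm dY_{ji}=v_{ji}\,\mathrm dt+\mathrm dN_{ji}$, where the $N_{ji}$ are further independent standard Brownian motions.

The *record* of node $i$ consists of an independent private random seed, its own frequency, and everything it has received. Its input, signals and messages are arbitrary measurable causal functions of its record. The closed loop must have a weak solution with $E\int_0^T(|u|^2+|v|^2)\,\mathrm dt<\infty$ for every $T$.

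We encode integers with the length function

$$
\ell(z)=1+2\ln(1+|z|), \tag{3}
$$

which is admissible because $\sum_ze^{-\ell(z)}=(\pi^2/3-1)/e<1$.

Fix a gain $k\ge d/m$. The following *angle code with period $h$* is used in both bounds. Put $\delta=h\sigma\sqrt{2k}/d$. On $[lh,(l+1)h)$, let $\hat\theta_i$ be the multiple of $\delta$ nearest to $\theta_i(lh)$. The *angle symbols* are the successive integer increments of $\hat\theta_i/\delta$. Write

$$
\varepsilon_i=|\theta_i-\hat\theta_i|,\qquad \hat f_{ij}=K_{ij}\varphi(\hat\theta_i-\hat\theta_j).
$$

We also use randomized rounding, as in [14]: $[x]=\lfloor x+\zeta\rfloor$, with a fresh uniform $\zeta\in[0,1)$ at each use. Given the past, its error has mean zero and variance at most $1/4$.

**Definition 2.4 (Quantized PIAC, QPIAC).** Partition the nodes into rooted trees of links. Put $\tau=1/(10k)$ and $\Delta=\sigma\sqrt\tau$. Neighbors exchange angle symbols with period $\tau$, and node $i$ computes

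$$
z_i(t)=m\omega_i(t)+\int_0^t\Big(d\omega_i-u_i+\sum_j\hat f_{ij}\Big)\mathrm ds. \tag{4}
$$

At each time $l\tau$, $l\ge1$, every tree $\mathcal T$ does the following.

1. Each node computes $y_{i,l}=[z_i(l\tau)/\Delta]$.
2. Starting at the leaves, each node $i$ other than the root sends its parent the sum $x_{i,l}$ of $y_{j,l}-y_{j,l-1}$ over its subtree.
3. The root computes $q_{\mathcal T,l}=\big[|\mathcal T|^{-1/2}\sum_{i\in\mathcal T}y_{i,l}\big]$ and broadcasts $q_{\mathcal T,l}-q_{\mathcal T,l-1}$ along the tree.
4. On $[l\tau,(l+1)\tau)$, each node of $\mathcal T$ applies $u_i=-\Delta(q_{\mathcal T,l}-q_{\mathcal T,l-1})/(\tau\sqrt{|\mathcal T|})$.

All variables with $l=0$ vanish, and $u=0$ on $[0,\tau)$.

## 3. Problem formulation

**Problem 3.1.** For a prescribed overall frequency deviation, how small can the control cost of a distributed law be at a given communication rate?

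**Definition 3.2.** The overall frequency deviation, the control cost and the mean rate per node are

$$
S=\limsup_{T\to\infty}\frac1{nT}E\int_0^T\Big(\sum_i\omega_i\Big)^2\mathrm dt,\qquad U=\limsup_{T\to\infty}\frac1TE\int_0^T|u|^2\,\mathrm dt,
$$

$$
\rho=\limsup_{T\to\infty}\frac1{nT}E\Big[\text{total message length in }[0,T]+\frac12\int_0^T|v|^2\,\mathrm dt\Big].
$$

For stable linear systems, $S$ and $U$ are the squared $\mathcal H_2$ norms studied in [5]. An analog channel is charged half its mean power, which is its capacity in nats per unit time [15].

We impose the specification

$$
S\le\frac{\sigma^2}{4m^2k},\qquad k\ge\frac dm. \tag{5}
$$

For $k=d/m$, it asks that the uncontrolled value $\sigma^2/(2md)$ be halved. By [5, Theorem 4.2], GBPIAC has

$$
S=\frac{\sigma^2(d+5mk_1)}{2m(2k_1m+d)^2}\le\frac{5\sigma^2}{8m^2k_1},\qquad U=\frac{\sigma^2k_1}2.
$$

It therefore meets (5) at cost $5\sigma^2k/4$ for every $n$.

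**Definition 3.3.** The network is a *corridor of width $w$* if its nodes form $N=n/w$ ordered groups of $w$ nodes, and every line lies within a group or joins consecutive groups.

A path has width one, and a ring of even length has width two. We measure the strength of the lines by $\gamma=K/(dk)$. Entropy and mutual information are denoted by $H$ and $I$. Unmarked time integrals are over $[0,T]$.

## 4. The transient performance analysis

We begin with estimates for the angle code.

**Lemma 4.1.** Under every distributed law,

$$
E\int|\omega|^2\le\frac1{d^2}\Big(n\sigma^2kT+E\int|u|^2\Big), \tag{6}
$$

$$
E\int|\varepsilon|^2\le\frac{h^2}{d^2}\Big(2n\sigma^2kT+E\int|u|^2\Big), \tag{7}
$$

$$
\sum_i\Big(\sum_j|f_{ij}-\hat f_{ij}|\Big)^2\le4K^2|\varepsilon|^2. \tag{8}
$$

Each angle symbol has absolute value at most $1+\delta^{-1}\int|\omega_i|$, with the integral taken over the preceding period.

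*Proof:* Let $\Phi(x)=\int_0^x\varphi\ge0$. The energy $m|\omega|^2/2+\sum_{i<j}K_{ij}\Phi(\theta_i-\theta_j)$ is nonnegative and starts at zero. By Itô's formula its drift is

$$
-d|\omega|^2+u\cdot\omega+\frac{n\sigma^2}{2m}\le-\frac d2|\omega|^2+\frac{|u|^2}{2d}+\frac{n\sigma^2}{2m}.
$$

Localization and $d/m\le k$ give (6).

On $[lh,(l+1)h)$ we have $\varepsilon_i(t)^2\le\delta^2/2+2(t-lh)\int_{lh}^t\omega_i^2$. Hence $\int\varepsilon_i^2\le\delta^2T/2+h^2\int\omega_i^2$, which gives (7).

Since $|f_{ij}-\hat f_{ij}|\le K_{ij}(\varepsilon_i+\varepsilon_j)$, the left side of (8) is at most $2K\sum_{i,j}K_{ij}(\varepsilon_i^2+\varepsilon_j^2)\le4K^2|\varepsilon|^2$. The last claim holds because each rounding error is at most $\delta/2$. $\square$

### 4.1. Transient performance analysis for arbitrary distributed laws

Fix a corridor, a law and a horizon $T$. Let $O_j$ be the joint record of group $j$ on $[0,T]$, taken to be constant for $j\notin\{1,\dots,N\}$. Define

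$$
J_j=I(O_{\le j};O_{>j}).
$$

We first bound $\sum_jJ_j$ from above, including the information carried by the lines. The factorization in the next lemma is a version, with messages, of the second-order Markov property of interacting diffusions [16].

**Lemma 4.2.**

(a) With respect to a product of σ-finite measures, the records have a density of the form $\prod_j\Lambda_j(O_{j-1},O_j,O_{j+1})$.

(b) If $U\le n\sigma^2k$, then

$$
\limsup_{T\to\infty}\frac1{nT}\sum_jJ_j\le\rho+13k\gamma^{2/3}.
$$

*Proof:* (a) Collect the processes $m\omega_i/\sigma$ and $Y_{ji}$ in a vector $Z$. Then $\mathrm dZ=b\,\mathrm dt+\mathrm dB$, with $B$ a standard Brownian motion. By recursion over their order, the messages are causal functions of $Z$ and the seeds, and so is $b$. By (6), $E\int|b|^2<\infty$.

We use the likelihood formula for diffusion-type processes [17, Section 7.2]. If a causal drift satisfies $\int|b|^2<\infty$ almost surely, then the density of $Z$ with respect to Wiener measure is

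$$
\prod_c\exp\Big(\int b_c\,\mathrm dZ_c-\frac12\int b_c^2\Big),
$$

where $c$ runs over the coordinates and a factor is zero if $\int b_c^2=\infty$. We apply this conditionally on the seeds.

As reference measure, take the product of the seed laws, Wiener measure, and counting measure on the received messages. The density $\Lambda$ of the records is the product above, times one indicator for each message. The indicator says that the received symbol equals the one computed from the sender's record.

There are countably many message lists. By locality of stochastic integrals, each factor can therefore be evaluated with the list held fixed. It then depends only on the records of one node and its neighbors. This proves (a).

(b) Fix $1\le j<N$ and a period $h$. Let $M_j$ list the messages exchanged between groups $j$ and $j+1$, together with the angle symbols of both groups. The angle symbols serve only the proof and need not be transmitted. We have

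$$
J_j\le H(M_j)+I(O_{\le j};O_{>j}\mid M_j). \tag{9}
$$

Obtain a drift $b'$ from $b$ by replacing each flow across the cut by $\hat f$, and each analog signal across the cut by zero. Let $\Lambda'$ be the corresponding density, with the same message indicators.

The mass of $\Lambda'$ is at most one. Indeed, exactly one message list is consistent with each path and choice of seeds, and the stochastic exponential of a causal drift has mean at most one.

On each event $\{M_j=\mu\}$, the measure with density $\Lambda'$ is a product across the cut. This is because the substituted flows are then fixed functions of time, and each crossing message imposes separate conditions on its sender and its receiver.

Mutual information is at most the relative entropy from any product measure. By this fact and the chain rule,

$$
I(O_{\le j};O_{>j}\mid M_j)\le E\ln\frac{\Lambda}{\Lambda'}=\frac12E\int|b-b'|^2. \tag{10}
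$$

Now sum (9) and (10) over $j$, divide by $nT$, and let $T\to\infty$. Entropy is at most expected length, so there are three contributions.

- Every actual message and analog signal crosses at most one cut. Together they contribute at most $\rho$.
- Every angle symbol is counted at most twice. By Lemma 4.1, their mean absolute value is at most $2+o(1)$. By (3) and Jensen's inequality, they contribute at most $2(1+2\ln3)/h<7/h$.
- By (7) and (8), the flow errors contribute at most $6K^2h^2k/d^2=6\gamma^2k^3h^2$.

The choice $h=1/(k\gamma^{2/3})$ completes the proof. $\square$

The next lemma says that many small local actions can cancel the total disturbance only if $\sum_jJ_j$ is large. For random elements of a separable Hilbert space, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ include the expectation.

**Lemma 4.3.** Let $O_1,\dots,O_N$ factorize as in Lemma 4.2(a). Let $X_1,\dots,X_N$ be independent centered Gaussian elements whose covariance operators have trace $a$ and norm at most $\lambda$. Suppose that $X_j$ is a function of $(O_{j-1},O_j,O_{j+1})$, and that $A_j$ is a square-integrable function of $O_j$. Put $X=\sum_jX_j$ and $A=\sum_jA_j$. If $\|X-A\|\le\frac34\|X\|$, then

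$$
R:=\frac{Na}{\sum_j\|A_j\|^2}\le11250\exp\Big(\frac{53\lambda}{Na}\sum_jJ_j\Big).
$$

*Proof:* Set $X_j=A_j=0$ outside $\{1,\dots,N\}$. For integers $p$ and $r\ge2$, define

$$
\Pi_p=(O_p,O_{p+1}),\qquad X_{p,r}=\sum_{j=p+r+1}^{p+2r}X_j,\qquad A_{p,r}=\sum_{j=p+1}^{p+3r}A_j,
$$

$$
F_{p,r}=\big\|E[X_{p,r}\mid\Pi_p,\Pi_{p+3r}]\big\|^2,\qquad I_{p,r}=I(X_{p,r};\Pi_p,\Pi_{p+3r}).
$$

Thus $I_{p,r}$ measures what the two ends of a block know about the disturbance in its middle third.

*Step 1: explained variance costs information.* Let $G$ be a centered Gaussian law with covariance norm at most $\lambda r$, and let $P$ be a law with mean $x$. The variational formula for relative entropy, applied to the inner product with $x/(\lambda r)$, gives $D(P\|G)\ge|x|^2/(2\lambda r)$. Averaging over the conditional laws of $X_{p,r}$ yields

$$
F_{p,r}\le2\lambda rI_{p,r}. \tag{11}
$$

*Step 2: every scale well below $R$ carries information.* Fix $r$ and a residue $s$ modulo $3r$. Let $\mathcal F_s$ be generated by the $\Pi_p$ with $p\equiv s$, and put $X^s=\sum_{p\equiv s}X_{p,r}$.

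By the factorization, the pairs $(X_{p,r},A_{p,r})$ with $p\equiv s$ are independent given $\mathcal F_s$. The conditional law of each depends only on $\Pi_p$ and $\Pi_{p+3r}$. The $X_{p,r}$ are also independent unconditionally. Both their variances and their conditional variances therefore add, and subtraction gives

$$
\|E[X^s\mid\mathcal F_s]\|^2=\sum_{p\equiv s}F_{p,r}.
$$

Conditional covariances between different blocks vanish, so

$$
\langle X^s,A\rangle\le\|A\|\Big(\sum_{p\equiv s}F_{p,r}\Big)^{1/2}+\sum_{p\equiv s}\|X_{p,r}\|\,\|A_{p,r}\|.
$$

Sum this over the $3r$ residues. We have

$$
\sum_sX^s=rX,\qquad \sum_p\|X_{p,r}\|^2=rNa,\qquad \sum_p\|A_{p,r}\|^2\le\frac{9r^2Na}R.
$$

The Cauchy–Schwarz inequality and (11) then give

$$
\langle X,A\rangle\le\|A\|\Big(6\lambda\sum_pI_{p,r}\Big)^{1/2}+3Na\sqrt{r/R}.
$$

The hypothesis implies $\|A\|\ge\|X\|/4$ and $\langle X,A\rangle\ge\frac{\sqrt7}4\|X\|\|A\|$. Since $\|X\|^2=Na$ and $\sqrt7/4>0.66$,

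$$
0.66\le\Big(\frac{6\lambda}{Na}\sum_pI_{p,r}\Big)^{1/2}+12\sqrt{r/R}.
$$

Consequently,

$$
\sum_pI_{p,r}\ge\frac{Na}{24\lambda}\qquad\text{whenever }2\le r\le R/5625. \tag{12}
$$

*Step 3: the scales add.* Restrict $r$ to the values $2\cdot3^l$, $l\ge0$, and write

$$
I_{p,r}=I(X_{p,r};\Pi_p)+I(X_{p,r};\Pi_{p+3r}\mid\Pi_p).
$$

For fixed $p$, the variables $X_{p,r}$ use disjoint summands and are independent. All are functions of $O_{>p+1}$. Hence

$$
\sum_rI(X_{p,r};\Pi_p)\le I\big((X_{p,r})_r;\Pi_p\big)\le J_{p+1}.
$$

For the second term, fix $q=p+3r$ instead. Given $\Pi_p$, the pair $(X_{p,r},\Pi_q)$ is independent of $O_{<p}$. Also, $X_{p,r}$ is a function of $O_{\le q-r+1}$. Therefore

$$
I(X_{p,r};\Pi_q\mid\Pi_p)=I(X_{p,r};\Pi_q\mid O_{\le p+1})\le I(O_{\le q-r+1};\Pi_q\mid O_{\le q-3r+1}).
$$

Successive scales differ by a factor of three. By the chain rule, the right sides sum over $r$ to at most $I(O_{\le q-1};\Pi_q)\le J_{q-1}$. Thus

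$$
\sum_r\sum_pI_{p,r}\le2\sum_jJ_j. \tag{13}
$$

Let $L$ be the number of these scales with $r\le R/5625$. By (12) and (13), $L\le48\lambda\sum_jJ_j/(Na)$. Finally, $R<11250\cdot3^L$ and $48\ln3<53$. $\square$

**Theorem 4.4.** On a corridor of width $w$, every distributed law that meets (5) satisfies

$$
U\ge\sigma^2k\,\max\Big\{\frac1{32},\ \frac n{22500\,w}\exp\Big(-106\,w\Big(\frac\rho k+13\gamma^{2/3}\Big)\Big)\Big\}. \tag{14}
$$

*Proof:* We may assume $U\le n\sigma^2k$ and $\rho<\infty$, apart from the bound $U\ge\sigma^2k/32$, whose proof does not use $\rho$. In $L^2[0,T]$ define

$$
X_j(t)=\frac\sigma m\sum_{i\in\text{group }j}\int_0^te^{-k(t-s)}\mathrm dW_i(s),\qquad A_j(t)=-\frac1m\sum_{i\in\text{group }j}\int_0^te^{-k(t-s)}u_i(s)\,\mathrm ds.
$$

By (1), $W_i$ is determined by the records of $i$ and its neighbors. So $X_j$ and $A_j$ depend on the records as Lemma 4.3 requires. Convolution with $e^{-kt}$ has norm at most $1/k$, which gives

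$$
a=(1+o(1))\frac{w\sigma^2T}{2m^2k},\qquad \lambda=\frac{w\sigma^2}{m^2k^2},\qquad \sum_j\|A_j\|^2\le\frac{wT(U+o(1))}{m^2k^2}. \tag{15}
$$

The flows cancel when (1) is summed over $i$. Hence $X-A$ is the output of the filter $(s+d/m)/(s+k)$ with input $\sum_i\omega_i$. This filter has gain at most one, so (5) yields

$$
\|X-A\|^2\le nT(S+o(1))\le\big(\tfrac12+o(1)\big)Na.
$$

Lemma 4.3 therefore applies for large $T$.

In particular, $Na/16\le\|A\|^2\le N\sum_j\|A_j\|^2$, and (15) gives $U\ge\sigma^2k/32$. Also by (15),

$$
R\ge(1-o(1))\frac{n\sigma^2k}{2wU},\qquad \frac\lambda{Na}=(1+o(1))\frac{2w}{knT}.
$$

Lemmas 4.2(b) and 4.3 now give the second bound. $\square$

**Remark 4.5.** Keep $w$ and $\gamma$ fixed. If $U=O(\sigma^2kn^{1-\alpha})$ for some $0<\alpha\le1$, then $\rho\ge\alpha k\ln n/(106w)-O(k)$. With a bounded ratio $\rho/k$, the cost grows at least linearly in $n$. The theorem also covers delays and independent local measurement noise, since a node can wait and can simulate such noise from its seed.

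### 4.2. Transient performance analysis for QPIAC

Let $\nu$ be the maximum degree of the network. Let $s_i$ be the size of the subtree of node $i$, and put $\chi=\frac1n\sum_i\ln s_i$. The same sum of logarithms appears in the source coding bounds of [11].

**Theorem 4.6.** QPIAC meets (5) in both of the following cases.

(a) On any connected network with one spanning tree. Then $U\le40\sigma^2k$.

(b) On a path divided into intervals of at least $R\ge50+\gamma^2$ nodes. Then $U\le(50+\gamma^2)\sigma^2kn/R$.

In both cases, with an absolute constant $C_0$,

$$
\rho\le C_0k\big(\nu+\ln(1+\gamma)+\chi\big). \tag{16}
$$

*Proof:* The closed loop is constructed period by period and has finite second moments on bounded intervals. Let $T$ be a multiple of $\tau$, and put $g_i=\sum_j(f_{ij}-\hat f_{ij})$. By (1) and (4),

$$
z_i(t)=\sigma W_i(t)-\int_0^tg_i,\qquad \sum_ig_i=0.
$$

Write $z_{\mathcal T}$, $g_{\mathcal T}$ and $W_{\mathcal T}$ for sums over a tree. Define the rounding error $e_{\mathcal T,l}$ by

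$$
\hat z_{\mathcal T,l}:=\Delta\sqrt{|\mathcal T|}\,q_{\mathcal T,l}=z_{\mathcal T}(l\tau)+e_{\mathcal T,l}.
$$

Given the past, these errors are centered, independent between trees, and of variance at most $|\mathcal T|\Delta^2/2$.

*The frequency deviation.* Let $\Xi(t)=\sigma\sum_iW_i(t)+\int_0^t\sum_iu_i$. For $t\in[l\tau,(l+1)\tau)$ with $l\ge1$, this is a convex combination of

$$
\sigma\sum_i\big(W_i(t)-W_i(l'\tau)\big)-\sum_{\mathcal T}e_{\mathcal T,l'},\qquad l'=l-1,\ l.
$$

Hence $E\,\Xi(t)^2\le\frac52n\sigma^2\tau$, and this also holds for $t<\tau$. The signal $\sum_i\omega_i$ is $\Xi$ filtered by $s/(ms+d)$, whose gain is $1/m$. Thus $S\le5\sigma^2\tau/(2m^2)$, which is (5).

*The control cost.* The increment of $W_{\mathcal T}$ over a period and the two rounding errors at its ends are mutually orthogonal. Therefore

$$
E(\hat z_{\mathcal T,l}-\hat z_{\mathcal T,l-1})^2\le4|\mathcal T|\sigma^2\tau+2\tau E\int_{(l-1)\tau}^{l\tau}g_{\mathcal T}^2. \tag{17}
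$$

Dividing by $\tau|\mathcal T|$ and summing gives

$$
E\int|u|^2\le\sum_{\mathcal T}\Big(40\sigma^2kT+\frac2{|\mathcal T|}E\int g_{\mathcal T}^2\Big).
$$

In case (a), $g_{\mathcal T}=0$ and the claim follows. In case (b), only the two lines leaving an interval contribute to $g_{\mathcal T}$, so (8) gives $\sum_{\mathcal T}g_{\mathcal T}^2\le8K^2|\varepsilon|^2$. By (7),

$$
E\int|u|^2\le\frac{40n\sigma^2kT}R+\frac{0.16\gamma^2}R\Big(2n\sigma^2kT+E\int|u|^2\Big).
$$

Since $\gamma^2\le R$, rearranging proves the claim.

*The rate.* In both cases $E\int|u|^2\le40n\sigma^2kT$. By Lemma 4.1, both $E\int\sum_ig_i^2$ and $E\int\sum_{\mathcal T}g_{\mathcal T}^2$ are at most $4\gamma^2n\sigma^2kT$. Below, a mean is an expectation averaged over nodes and periods.

The angle symbols have mean absolute value below $6$, and each is sent at most $\nu$ times. By (17), the broadcast symbols have mean square at most $4+\gamma^2$. The same calculation for a single node gives this bound for $y_{i,l}-y_{i,l-1}$.

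Subtree sizes increase strictly along the path from a node to its root. Since $\sum_{s\ge1}s^{-2}<2$,

$$
\sum_i\frac{|x_{i,l}|}{s_i^2}\le2\sum_j|y_{j,l}-y_{j,l-1}|.
$$

Moreover, $\ln(1+|x_{i,l}|)\le2\ln s_i+\ln(1+|x_{i,l}|/s_i^2)$. By (3) and Jensen's inequality, the mean length per node and period is $O(\nu+\ln(1+\gamma)+\chi)$. This proves (16). $\square$

**Remark 4.7.** With one tree, all inputs are equal at all times, so the marginal costs agree as in GBPIAC. With several trees, they agree only within each tree.

A logarithmic rate also suffices when no error-free messages are available.

**Theorem 4.8.** On every connected network there is a law that uses only the analog channels, meets (5), and has $U\le83\sigma^2k$ and $\rho\le Ck\ln(nmk/d)$. The constant $C$ is absolute.

*Proof:* Take a spanning tree, $\tau=1/(52k)$ and $\Delta=\sigma\sqrt\tau$. Define $z_i$ and $y_{i,l}$ as before, but omit $\hat f$ from (4). Whatever inputs are applied, $\sum_iz_i=\sigma\sum_iW_i$.

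Put $G_l=\sum_i(y_{i,l}-y_{i,l-1})$. It is the sum of a Gaussian variable of variance $n$ and two sums of conditionally independent, centered, bounded errors. Hence $EG_l^2\le3n/2$ and $EG_l^4=O(n^2)$.

Let $Q=\lceil C_1nmk/d\rceil$, with $C_1$ a large absolute constant. During $[l\tau,(l+1)\tau)$, gather and broadcast $G_l$ modulo $Q$ in $2(n-1)$ successive transmissions.

Each transmission uses pulse-position modulation [15]. The sender places a pulse of energy $\int v^2=24\ln Q$ in one of $Q$ equal slots, and the receiver selects the slot with the largest increment. By the union bound, the error probability is at most $Qe^{-6\ln Q}=Q^{-5}$. The rate is at most $24\ln Q/\tau$, as claimed.

Node $i$ takes the representative $\hat G_{i,l}\in[-Q/2,Q/2)$ of its result. In the next period it applies $u_i=-\Delta\hat G_{i,l}/(n\tau)$. Treating overflow and decoding errors separately gives

$$
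E(\hat G_{i,l}-G_l)^2\le\frac{16EG_l^4}{Q^2}+\frac{2n}{Q^3}\le\frac1{832}\Big(\frac d{mk}\Big)^2,
$$

provided $C_1$ is large enough.

Let $u^\circ$ be the input with $G_l$ in place of $\hat G_{i,l}$. Its cost is at most $3\sigma^2/(2\tau)=78\sigma^2k$. The frequency estimate of Theorem 4.6, with one more period of delay, bounds the overall deviation due to the disturbance and $u^\circ$ by $13\sigma^2\tau/(4m^2)=\sigma^2/(16m^2k)$.

The remainder satisfies $E|u-u^\circ|^2\le\sigma^2d^2/(16m^2k)\le\sigma^2k/16$. It reaches the overall frequency through a filter of gain $1/d$. The triangle inequality now gives (5) and $U\le(\sqrt{78}+\frac14)^2\sigma^2k\le83\sigma^2k$. $\square$

### 4.3. Comparison of the optimal law with GBPIAC and DPIAC

Let $U^*(\rho)$ be the infimum of the cost over distributed laws that meet (5) with rate at most $\rho$. The following theorem answers Problem 3.1 for paths.

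**Theorem 4.9.** There are absolute constants $c,C>0$ such that, on every path and for all $\rho\ge Ck(1+\gamma^{2/3})$,

$$
c\,\sigma^2k\big(1+ne^{-C\rho/k}\big)\le U^*(\rho)\le C\sigma^2k\big(1+ne^{-c\rho/k}\big).
$$

*Proof:* The lower bound is (14) with $w=1$ and $13\gamma^{2/3}\le\rho/k$.

For the upper bound, put $R=\lfloor e^{\rho/(2C_0k)}\rfloor$. If $C$ is large enough, then

$$
R\ge(50+\gamma^2)^2,\qquad C_0k\big(2+\ln(1+\gamma)+\ln 2R\big)\le\rho.
$$

If $R>n$, apply Theorem 4.6(a). Otherwise, divide the path into intervals with between $R$ and $2R-1$ nodes. Theorem 4.6(b) then gives $U\le\sigma^2kn/\sqrt R$. In both cases $\chi\le\ln2R$, so the rate is at most $\rho$. $\square$

For fixed $\gamma$, a rate of order $k\log n$ is thus necessary and sufficient on a path for a cost of the same order as that of GBPIAC.

To compare with DPIAC, run (2) over the analog channels without coding. Node $j$ sends $v_{ji}=\beta u_j$, and node $i$ uses $\mathrm dY_{ji}/\beta$ in place of $u_j\,\mathrm dt$. The amplification $\beta>0$ may be chosen freely.

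**Theorem 4.10.** Consider linear flows on a path with equal weights $K_0$. Fix $m,d,\sigma,K_0,k_1$ and a cost bound $\bar U$. There is $c>0$ such that, for all large $n$, every choice of $k_3$ and $\beta$ with $U\le\bar U$ has $\rho\ge cn^3$.

*Proof:* The independent channel noise can only increase the cost of this linear system. By [5, Theorem 4.6], it follows that

$$
U\ge\sigma^2\Big(\frac{k_1}2+\sum_{i=2}^n\frac{b_{2i}}{e_i}\Big).
$$

Here $b_{2i}\ge2dk_1^3(d+2k_1m)^2$, and $e_i>0$ is a polynomial in $\lambda_i$ and $k_3\lambda_i$ with coefficients depending only on $m,d,k_1$. The $\lambda_i$ are the Laplacian eigenvalues.

Each mode with $\lambda_i\le\min(1,1/k_3)$ therefore contributes at least a fixed positive amount, so the number of such modes is bounded. Since $\lambda_i\le K_0\pi^2(i-1)^2/n^2$, this forces $k_3=\Omega(n^2)$.

Summing (1) and (2) shows that $\sum_iu_i$ is the output of $-4k_1^2/(s+2k_1)^2$ driven by white noise of intensity $n\sigma^2+2(n-1)k_3^2K_0^2/\beta^2$. The squared $\mathcal H_2$ norm of this filter is $k_1/2$. Since $|u|^2\ge(\sum_iu_i)^2/n$,

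$$
\bar U\ge\frac{(n-1)k_1k_3^2K_0^2}{n\beta^2}.
$$

Hence $\beta^2=\Omega(n^4)$. Every node transmits on at least one channel, so $\rho\ge\beta^2U/(2n)\ge\beta^2\sigma^2k_1/(4n)=\Omega(n^3)$. $\square$

## 5. An example

The restriction on the width in Theorem 4.4 cannot be dropped. Consider the square mesh $\{0,\dots,2^L-1\}^2$. Let $o(x)$ be the exponent of two in $x$, with $o(0)=L$. Root a spanning tree at the origin by giving every other node $(x,y)$ the parent $(x-1,y)$ if $o(y)\ge o(x)$, and the parent $(x,y-1)$ otherwise.

Call $\max\{o(x),o(y)\}$ the level of a node. The level never decreases from a child to its parent. The subtree of a node of level $j<L$ thus avoids all rows and columns whose index is divisible by $2^{j+1}$. Being connected, it has at most $4^{j+1}$ nodes, and this bound is trivial for $j=L$.

At most a fraction $2^{1-j}$ of the nodes has level $j$ or more. Therefore

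$$
\chi\le\Big(1+\sum_{j\ge1}2^{1-j}\Big)\ln4=3\ln4.
$$

By Theorem 4.6(a), QPIAC meets (5) on this mesh with $U\le40\sigma^2k$ and mean rate $O(k\ln(2+\gamma))$, uniformly in $n$. On a path with the same $\gamma$ and the same mean rate, every law that meets (5) has cost $\Omega(n\sigma^2k)$.

## 6. Conclusion

For a path of identical machines, and above a rate threshold independent of its length, the least control cost is of order $\sigma^2k(1+ne^{-\Theta(\rho/k)})$. The size-independent cost found in [5] can be retained, up to a constant factor, over noisy or digital links. In the setting of Theorem 4.10, coding lowers the required rate from at least order $n^3$ to order $\log n$, and no causal law lowers that order further.

The constants in the two bounds are far apart, so the result is a scaling law rather than a numerical design rule. The dependence on $\gamma$ is not claimed to be sharp. The constructions use instantaneous digital links or unrestricted peak power, and the lower bound does not cover exact measurement of line flows. The exact constant in the exponent and the case of heterogeneous machines remain open.
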